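# Different Populations, Identical Synthetic Data: The Identifiability Threshold of Structure-Preserving Mixup

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixup creates a synthetic instance as a random affine combination of two original instances. Lee, Im and Kim (2025) showed that it preserves covariances when the weights extrapolate suitably, and they proposed expanded Beta (EpBeta) weights for this purpose. We ask whether the resulting synthetic distribution still determines the original one, and show that it does not. In every dimension we construct two different populations, with all moments finite, whose EpBeta synthetic distributions are exactly equal. The tail threshold is sharp: among populations with tails $\exp(-|x|/\log^p|x|)$, identifiability holds if and only if $p\le 1$. As a consequence, even a bounded variable can be recovered from $m$ synthetic instances only at the minimax rate $(\log m)^{-1+o(1)}$. We also give another variance-preserving weight that is identifiable and attains the rate $m^{-1/2}$.

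## 1 INTRODUCTION

Mixup (Zhang et al., 2018) was introduced for data augmentation, and it also gives a simple way to synthesize data without training a model. Weights in $[0,1]$ shrink the variance. Lee et al. (2025) proved that a weight $W$ preserves all covariances exactly when $\mathbb E[W^2]=\mathbb E[W]$. They met this condition by stretching the Beta distribution beyond $[0,1]$.

An analyst who receives synthetic data may want more than covariances, for instance quantiles or the probability of an interval. A distortion of these quantities can in principle be corrected, provided that different populations give different synthetic distributions. For the usual symmetric Beta weights, a classical identity guarantees this (Sec. 2.2). We ask whether the guarantee survives the stretching. Our contributions are as follows.

- We prove that EpBeta mixup sends two different populations to the same synthetic distribution. This holds for all shape parameters and every equal stretch of the two ends, however small. It therefore covers the parameter guideline and the experimental settings of Lee et al.
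- We locate the threshold for this failure on the scale of tails $\exp(-|x|/\log^p|x|)$.
- We determine the minimax rate for a bounded variable up to factors of $\log\log m$. The sample size needed for accuracy $\varepsilon$ is $\exp(\varepsilon^{-1+o(1)})$.
- We show that variance preservation does not force this loss, by constructing a variance-preserving weight with the parametric rate.

## 2 RELATED WORK

### 2.1 Analysis and Inversion of Mixup

Much of the theory of mixup concerns its effect on a trained predictor (Zhang et al., 2021; Carratino et al., 2022). Lee et al. (2025) study the first two moments of the synthetic data itself. Chidambaram et al. (2022) show that a generic finite dataset is determined by all its pairwise midpoints, and Ganev et al. (2026) reconstruct records from collinear SMOTE outputs. Both reconstructions use the same parents many times. Our question concerns the population and the distribution of one synthetic instance.

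### 2.2 Random Averages and Linear Forms

For $W\sim\mathrm{Beta}(\alpha,\alpha)$ and $\operatorname{Im}z>0$, the synthetic variable $\tilde X$ satisfies
$$\mathbb E[(z-\tilde X)^{-2\alpha}]=\big(\mathbb E[(z-X)^{-\alpha}]\big)^2 .$$
See Van Assche (1987) for $\alpha=1$ and Pitman (2018) for Dirichlet averages in general. Hence the law of $\tilde X$ determines that of $X$. The uniform case is an autoconvolution equation (Gorenflo and Hofmann, 1994).

For constant weights, uniqueness and estimation are studied by Belomestny (2003) and Meister (2007). Classical counterexamples rest on Fourier transforms with disjoint supports (Feller, 1971, Sec. XV.2a). That device alone does not suffice for EpBeta, whose density is positive on all of $(0,1)$, so that every pair of positive frequencies interacts. We use a gap in the Fourier support only to start a solution, and then cancel all later interactions.

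The role played by zeros of a Mellin transform goes back to Linnik (see Kagan et al., 1973). Our iteration uses a shrinking scale of norms, as in Ovsyannikov (1965). We know of no earlier non-uniqueness result for EpBeta weights.

## 3 IDENTIFIABILITY FROM SYNTHETIC DATA

### 3.1 The Synthetic Distribution

Let $X,X'$ be independent with law $\mu$ on $\mathbb R^d$, and let $W$ be an independent bounded weight with known law. Under the standard mixup scheme, the synthetic distribution $T_W\mu$ is the law of
$$\tilde X=WX+(1-W)X' .$$
The distribution $\mathrm{EpBeta}(\alpha,\beta;\epsilon_0,\epsilon_1)$ has density proportional to $(w+\epsilon_0)^{\alpha-1}(1+\epsilon_1-w)^{\beta-1}$ on $(-\epsilon_0,1+\epsilon_1)$. We assume $\alpha,\beta>0$ and
$$\epsilon_0=\epsilon_1>0,\qquad\text{or}\qquad 0\le\epsilon_0<\epsilon_1\ \text{ and }\ \alpha>\beta. \tag{1}$$
The results of this section hold whether or not the parameters also preserve variance.

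**Definition 1 (Tail Classes).** For $p\ge0$, put $\omega_p(x)=|x|/\log^p(e+|x|)$. Let $\mathcal P_p$ be the set of laws on $\mathbb R^d$ with $\mathbb E[e^{\omega_p(X)}]<\infty$.

These classes increase with $p$, and their members have moments of all orders.

### 3.2 The Identifiability Threshold

The positive side follows from the moment problem.

**Lemma 1 (Light Tails).** For every bounded $W$, the map $T_W$ is injective on $\mathcal P_1$.

All proofs are given in Appendix A. Our main result shows that Lemma 1 is sharp for EpBeta.

**Theorem 2 (Identical Synthetic Data).** Let $W$ be an EpBeta weight satisfying (1). For every $d\ge1$ and $p>1$, there are spherically symmetric $\mu_+\ne\mu_-$ in $\mathcal P_p$ with
$$T_W\mu_+=T_W\mu_- .$$
Each consists of an atom at the origin and an everywhere positive density. Consequently, $T_W$ is injective on $\mathcal P_p$ if and only if $p\le1$.

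To see where extrapolation enters, let $A$ equal $W$ or $1-W$ with probability $1/2$ each. Write $\hat\mu(\xi)=\int e^{i\xi\cdot x}\mu(dx)$. For a probability measure $\sigma$ and a signed measure $h$, the Fourier transform of $T_W(\sigma+h)-T_W(\sigma-h)$ is
$$4\,\mathbb E\big[\hat h(A\xi)\,\hat\sigma((1-A)\xi)\big]. \tag{2}$$
Put $\epsilon=\epsilon_1$ and $\kappa=1+\epsilon$, so that $A\in[-\epsilon,\kappa]$. The highest frequency of $h$ in (2) is $\kappa\xi$, and its coefficient is $\hat\sigma(-\epsilon\xi)$. Without extrapolation this coefficient is $\hat\sigma(0)=1$. With extrapolation it can vanish on an interval, which leaves a band of frequencies of $h$ free.

**Example 1.** Take $d=1$, $\alpha=\beta=1$ and $\epsilon_0=\epsilon_1=(\sqrt3-1)/2$, which preserves variance. Suppose that $f=\hat h$ is smooth and even, and that $\hat\sigma=1+\psi$ with $\psi$ supported in $(-\epsilon,\epsilon)$. Set (2) to zero at $\xi=t\ge1$, multiply by $t$ and differentiate. The result is
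$$\kappa f(\kappa t)=-\epsilon f(\epsilon t)-(f'*\psi)(t).$$
The right side involves only frequencies below $\kappa t$, so a solution can be continued step by step. The main work in the proof is to make the continuation decay, so that $\sigma\pm h$ are positive measures.

### 3.3 Bounded Variables

By Lemma 1, a bounded variable is identifiable. Theorem 2 nevertheless limits how well it can be estimated. Suppose we observe $m$ independent draws from $T_W\mu$, as happens when no original instance is used twice. Define
$$\mathcal R_m(W)=\inf_{\mu^*}\ \sup_{\mu}\ \mathbb E\big[\mathcal W_1(\mu^*,\mu)\big].$$
Here $\mathcal W_1$ is the Wasserstein distance, $\mu$ ranges over all laws on $[-1,1]$, and $\mu^*$ ranges over all estimators.

**Theorem 3 (Logarithmic Rate).** Let $W$ be an EpBeta weight satisfying (1), and let $p>1$. There are $c,C>0$ such that, for all large $m$,
$$\frac{c}{\log m\,(\log\log m)^p}\ \le\ \mathcal R_m(W)\ \le\ \frac{C\log\log m}{\log m}.$$

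Lee et al. control the gaps in conditional means and variances through
$$u(W,0.5)=\mathbb E[\min(W,1-W)],$$
which they keep below a tolerance $\delta$. Decreasing $\delta$ affects the constants in Theorem 3 but not the rate.

## 4 AN IDENTIFIABLE VARIANCE-PRESERVING MIXUP DISTRIBUTION

The proof of Theorem 2 uses the fact that the strongest singularity of the EpBeta density lies at its extrapolating endpoint. This suggests placing a stronger singularity at $w=1$.

**Definition 2 (Cusp Distribution).** Let $\psi(x)=(|x|^{-2/3}-1)_+$ and $0<\gamma\le1/2$. We write $W\sim\mathrm{Cusp}(\gamma)$ if $\log W$ has density
$$\pi_\gamma(x)=\frac{\psi(x/\gamma)}{Z_\gamma\,(e^{x/3}+e^{8x/3})},$$
where $Z_\gamma$ is the normalizing constant.

**Theorem 4 (Variance Preservation Without Loss).** There is $\gamma_0>0$ such that, for $\gamma\le\gamma_0$ and $W\sim\mathrm{Cusp}(\gamma)$:

1. $\mathbb E[W^2]=\mathbb E[W]$, $W\in[e^{-\gamma},e^\gamma]$, and $u(W,0.5)\le(e^\gamma-1)^2$.
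2. $T_W$ is injective on all laws on $\mathbb R^d$ with finite mean.
3. $\mathcal R_m(W)\asymp m^{-1/2}$.

Thus any positive extrapolation limit $\epsilon_1$ and tolerance $\delta$ can be met with the parametric rate. The cusp puts more synthetic instances close to their parents, which matters when disclosure risk is a concern.

## 5 CONCLUSION

Stretching the Beta weight restores the variance of mixup but destroys identifiability, and it does so as soon as the tails leave the class $\mathcal P_1$ on our scale. For bounded variables, the loss appears as a logarithmic minimax rate. A different weight preserves variance without either defect.

These are worst-case results, and they do not measure the loss on a particular dataset. We have not settled the parameters outside (1), whether the atom in Theorem 2 can be removed, or the correct power of $\log\log m$.

## A PROOFS

Positive constants $c,C$ may change from line to line. We repeatedly use that $A$ and $1-A$ have the same law, and that $T_W=T_A$.

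### A.1 Proof of Lemma 1

Mixup commutes with linear projections, so by the Cramér–Wold theorem it suffices to treat one-dimensional projections $\mu,\nu$ of two laws in $\mathcal P_1$.

Let $h_k$, $\sigma_k$ and $\Delta_k$ be the $k$th moments of $\mu-\nu$, $(\mu+\nu)/2$ and $T_W\mu-T_W\nu$. Bilinearity gives
$$\Delta_k=2\sum_{j=1}^k\binom kj\mathbb E[A^j(1-A)^{k-j}]\,h_j\,\sigma_{k-j}. \tag{3}$$
Let $V=\max(W,1-W)$, and let $\bar V\ge1$ be an upper bound for $V$. The quantity $V^k+(1-V)^k$ is at least $V^k$ when $V\le1$, and at least $V^{k-1}$ when $V>1$. Hence
$$2\,\mathbb E[A^k]\ge\mathbb E[V^k]/\bar V\ge2^{-k}/\bar V,\qquad \big|\mathbb E[A^j(1-A)^{k-j}]\big|\le\mathbb E[V^k]. \tag{4}$$
If all $\Delta_k$ vanish, then all $h_k$ vanish by induction.

A law in $\mathcal P_1$ satisfies
$$\mathbb E|X|^k\le C\sup_{x>0}x^ke^{-\omega_1(x)}\le(Ck\log k)^k\qquad(k\ge2).$$
Since $\sum_k1/(k\log k)=\infty$, Carleman's criterion gives $\mu=\nu$. ∎

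### A.2 Preliminaries for Theorem 2

We may assume $1<p\le2$. If $\epsilon_0=\epsilon_1$, we may also assume $\alpha\ge\beta$, by replacing $W$ with $1-W$. The function $\omega=\omega_p$ is increasing in $|x|$, and $\omega(x)/|x|$ is decreasing, so $\omega$ is subadditive.

Fix $1<p_0<p_1<p$ and put $b=\min(1,\beta)/3$. Choose $\xi_0,\xi_1,\eta_3$ and define $\eta_1,\eta_2$ so that
$$\max(1,\epsilon)<\xi_0<\xi_1<\kappa,\qquad \eta_1=\xi_0-1,\qquad \eta_2=\epsilon\xi_1/\kappa,\qquad \eta_2<\eta_3<\epsilon .$$
Then $0<\eta_1<\eta_2$. Let $\zeta$ be a smooth function equal to $0$ on $(-\infty,\xi_0]$ and to $1$ on $[\xi_1,\infty)$. Define
$$M(s)=\mathbb E|A|^s,\qquad M_0(s)=\mathbb E\big[\zeta(A)|1-A|^{-b}|A|^s\big].$$
Both are holomorphic for $\operatorname{Re}s>-3b$.

**Lemma A.1 (Mellin Symbols).** For $\operatorname{Re}s\ge-2b$ and $|s|$ large,
$$|M(s)|\ge c\,|\kappa^s|\,|s|^{-\beta},\qquad |M_0(s)|\le C\,|\kappa^s|\,|s|^{-\beta}.$$
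In particular, $M$ has finitely many zeros in this half-plane.

*Proof.* Suppose that $g$ is smooth on $[0,\infty)$, and that $v^{\nu-1}g(v)$ and each of its derivatives are $O(e^{-3bv})$ at infinity. Then, uniformly for $\operatorname{Re}s\ge-2b$ and large $|s|$,
$$\int_0^\infty e^{-sv}v^{\nu-1}g(v)\,dv=\Gamma(\nu)g(0)s^{-\nu}+O(|s|^{-\nu-1}). \tag{5}$$
To see this, let $\sum_{j\le2}P_jv^j$ be the quadratic Taylor polynomial of $e^vg(v)$. The function $v^{\nu-1}e^{-v}\sum P_jv^j$ contributes $\sum P_j\Gamma(\nu+j)(s+1)^{-\nu-j}$. The remainder can be integrated by parts $\lceil\nu\rceil+1$ times without boundary terms.

Put $\ell=1+\epsilon_0+\epsilon_1$, and split $W$ and $1-W$ into positive and negative parts. Up to a common positive factor, $M(s)$ is the sum of the integrals
$$\int_0^{w_0}w^s(w_0-w)^{\nu-1}(\ell-w_0+w)^{\nu'-1}\,dw$$
over $(w_0,\nu,\nu')=(\kappa,\beta,\alpha),\ (\epsilon,\beta,\alpha),\ (1+\epsilon_0,\alpha,\beta),\ (\epsilon_0,\alpha,\beta)$. The last integral is absent if $\epsilon_0=0$.

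Substituting $w=w_0e^{-v}$ and applying (5), each integral equals
$$\Gamma(\nu)\,\ell^{\nu'-1}w_0^{s+\nu}s^{-\nu}\big(1+O(1/|s|)\big).$$
If $\alpha>\beta$, the last two are $o(|\kappa^s||s|^{-\beta})$. If $\alpha=\beta$, then by (1) they repeat the first two. In either case,
$$M(s)=C_0s^{-\beta}\big(\kappa^{s+\beta}+\epsilon^{s+\beta}\big)+o\big(|\kappa^s||s|^{-\beta}\big),\qquad C_0>0 .$$
The lower bound follows because $|(\epsilon/\kappa)^{s+\beta}|\le(\epsilon/\kappa)^b<1$.

For $M_0$, only the first and third integrals occur, each with an extra smooth factor. So (5) gives the upper bound. ∎

**Norms.** Put $D=t\,d/dt$ and $N_l=l!\,(\log(e+l))^{p_1l}$. For functions on $(0,\infty)$, real $a$ and $1/2\le R\le2$, define
$$\|f\|_{a,R}=\sum_{l\ge0}\frac{R^l}{N_l}\big\|D^l(t^{-a}f)\big\|_{L^2(dt/t)},\qquad [\phi]=\sum_{l\ge0}\frac{2^l}{N_l}\|D^l\phi\|_\infty .$$
Let $\mathcal G_a$ be the space of $f$ with $\|f\|_{a,R}<\infty$ for all $R<1$. The Mellin transform is $\tilde f(s)=\int_0^\infty f(t)t^{-s-1}dt$. We use four facts.

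- **(F1)** For $w>0$, we have $\|f(w\,\cdot)\|_{a,R}=w^a\|f\|_{a,R}$ and $[\phi(w\,\cdot)]=[\phi]$.
- **(F2)** We have $\|\phi f\|_{a,R}\le[\phi]\|f\|_{a,R}$ and $[\phi\phi']\le[\phi][\phi']$. If $f$ vanishes on $(0,t_0)$, then $\|t^{-b}f\|_{a,R}\le Ct_0^{-b}\|f\|_{a,R}$.
- **(F3)** If $|\tilde g(s)|\le C(1+|s|)^k|\tilde f(s)|$ on $\operatorname{Re}s=a$ for an integer $k\ge0$, then $\|g\|_{a,R'}\le C(R-R')^{-2k}\|f\|_{a,R}$ for $R'<R$. If $k=0$, we may take $R'=R$.
- **(F4)** A function $f$ vanishes on $(0,t_0)$ and has $t^{-a}f\in L^2(dt/t)$ if and only if $t_0^s\tilde f(s)$ lies in the Hardy space $H^2$ of $\operatorname{Re}s>a$. Every element of that space arises in this way.

Fact (F1) is a change of variable. Fact (F2) follows from Leibniz' rule and $\binom ljN_jN_{l-j}\le N_l$. Fact (F3) follows from Plancherel's theorem together with
$$N_{l+1}\le C(l+1)^2N_l,\qquad \sup_l\,(R'/R)^l(l+1)^{2k}\le C(R-R')^{-2k}.$$
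Fact (F4) is the Paley–Wiener theorem in the variable $\log t$.

**Changes of variable and cutoffs.** Let $p'>0$, and suppose that
$$|g^{(j)}(x)|\le BC^jj!\,(\log(e+j))^{p'j}\quad\text{for all }j.$$
Then the degree-$l$ Taylor polynomial of $g$ at $x$ is bounded by $2B$ on the complex disc of radius $1/(2C\log^{p'}(e+l))$. By Cauchy's estimate, bounds of this form survive analytic changes of variable, with larger constants.

Since $\sum_j1/(j\log^{p_0}(e+j))<\infty$, there are cutoff functions obeying such bounds with $p'=p_0$. They can be taken equal to $1$ on any given compact interval and supported in any neighborhood of it (Hörmander, 1990, Theorems 1.3.5 and 1.4.2). Below, *cutoff* means a function of this kind. Every cutoff $\chi$ has $[\chi]<\infty$, because $p_0<p_1$.

**Lemma A.2 (Fourier Inversion).** Let $f$ be real, vanish near $0$, and satisfy $|D^lf(t)|\le C^{l+1}N_l\,t^{-b}$ for all $l$. Then $f(|\xi|)$ is the Fourier transform of a real radial $h\in L^1(\mathbb R^d)$ with
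$$|h(x)|\le C|x|^{b-d}e^{-3\omega(x)} .$$
If $\chi$ is a cutoff that is constant near $0$, the inverse transform of $\chi(|\xi|)$ is bounded by $Ce^{-3\omega(x)}$.

*Proof.* For a unit vector $\theta$, use the analytic change of variable $z\mapsto\log\big|\xi+z|\xi|\theta\big|$ near $z=0$. It gives, uniformly in $\xi$ and $\theta$,
$$|\partial_\theta^lf(|\xi|)|\le C^{l+1}N_l\,|\xi|^{-b-l}.$$
Split $f(|\xi|)$ smoothly into pieces supported where $|\xi|\asymp2^j$, with $j\ge j_0$. By integration by parts, the inverse transform of the $j$th piece is at most
$$C2^{j(d-b)}(1+2^j|x|)^{-d-1}.$$
These functions are summable in $L^1$, and their sum $h$ satisfies $|h(x)|\le C|x|^{b-d}$.

For $l\ge d$, the derivatives above are integrable, so $|x|^l|h(x)|\le C^{l+1}N_l$. For large $|x|$, take $l=\lfloor c|x|/\log^{p_1}|x|\rfloor$ with $c$ small. This gives $|h(x)|\le Ce^{-l}$, which suffices because $p_1<p$. The same estimate applies to $\chi(|\xi|)$, whose inverse transform is also bounded. ∎

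### A.3 Proof of Theorem 2

We identify a radial function with its profile on $(0,\infty)$. By Lemma A.1, we can fix $a>0$ to the right of all zeros of $M$, such that no zero in $\operatorname{Re}s\ge-2b$ has real part in $a+b\mathbb Z$. Put $k=\lceil\beta\rceil$.

**Step 1: an inverse that moves supports to the right.** Define
$$Kf(t)=\mathbb E[f(|A|t)],\qquad H_0f(t)=\mathbb E\big[\zeta(A)|1-A|^{-b}f(|A|t)\big].$$
These operators multiply $\tilde f$ by $M$ and $M_0$, respectively. Let $K^{-1}$ denote division by $M$ on $\operatorname{Re}s=a$.

By Lemma A.1, $|\kappa^s/M(s)|\le C(1+|s|)^k$ for $\operatorname{Re}s\ge a$. Suppose that $r$ vanishes on $(0,t_0)$ and has $\|r\|_{a,R}<\infty$. Applying (F4) to $r$ and its derivatives shows that $K^{-1}r$ vanishes on $(0,\kappa t_0)$.

Next consider $Q=K^{-1}t^{-b}H_0$ on functions vanishing on $(0,t_0)$, where $t_0\ge1$. It multiplies the Mellin transform of $t^{-b}f$ by $M_0(s+b)/M(s)$, which is bounded and holomorphic for $\operatorname{Re}s\ge a$. By (F2)–(F4), $Q$ preserves vanishing on $(0,t_0)$, and it is bounded for $\|\cdot\|_{a,R}$ uniformly in $R$ and $t_0$.

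Fix $\lambda>0$ with $\lambda\|Q\|\le1/2$, and put $G=(I+\lambda Q)^{-1}K^{-1}$. For $r$ as above, $t_0\ge1$ and $R'<R$, we obtain
$$\begin{gathered}(K+\lambda t^{-b}H_0)Gr=r,\qquad Gr=0\ \text{ on }(0,\kappa t_0),\\ \|Gr\|_{a,R'}\le C(R-R')^{-2k}\|r\|_{a,R}.\end{gathered} \tag{6}$$

**Step 2: a positive measure with a Fourier gap.** Let $\chi_0$ be a radial cutoff, equal to $1$ near $0$ and supported in $|\xi|\le\eta_1/2$. Let $\rho_1\ge0$ be the square of its inverse transform, and put $\rho=\rho_1*e^{-2\omega}$. Then $\hat\rho$ vanishes for $|\xi|\ge\eta_1$. Lemma A.2 and the subadditivity of $\omega$ give $\rho\asymp e^{-2\omega}$.

We check that $[\hat\rho]<\infty$. The factor $\hat\rho_1$ is a multiple of $\chi_0*\chi_0$, so it obeys the derivative bounds of a cutoff. The other factor, evaluated at $e^z\xi$, equals
$$e^{-dz}\int e^{i\xi\cdot x}\exp\Big(-\frac{2e^{-z}|x|}{\log^p(e+e^{-z}|x|)}\Big)\,dx .$$
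For complex $|z|\le1/4$, the fraction has argument at most $3/4$ in absolute value and modulus at least $c\,\omega(x)$. The expression is therefore holomorphic in $z$ and bounded uniformly in $\xi$. Its $l$th derivative at $z=0$ is at most $C4^ll!$, and (F2) proves the claim.

Let $\chi$ be a cutoff equal to $1$ on $[0,\eta_2]$ and to $0$ on $[\eta_3,\infty)$. For $\Lambda>0$, define
$$S(\eta)=(1-\chi(\eta))(1+\lambda\eta^{-b})+\Lambda\hat\rho(\eta).$$
Then
$$S=0\quad\text{on }[\eta_1,\eta_2]. \tag{7}$$
The inverse transform of $(1-\chi)\eta^{-b}$ obeys the bound of Lemma A.2. It also equals a positive multiple of $|x|^{b-d}$ minus a bounded function, because $\chi\eta^{-b}$ is integrable on $\mathbb R^d$. Hence, for a sufficiently large fixed $\Lambda$, the function $S(|\xi|)$ is the Fourier transform of
$$\sigma=\delta_0+\varsigma(x)\,dx,\qquad \varsigma(x)\asymp(1+|x|^{b-d})\,e^{-2\omega(x)}, \tag{8}$$
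where $\delta_0$ is the unit mass at the origin.

In view of (2), we seek a nonzero solution of
$$\mathcal Lf(t):=\mathbb E\big[f(|A|t)\,S(|1-A|t)\big]=0\qquad(t>0).$$
Write $S=1+\eta^{-b}(\lambda+\phi)$, where $\phi=-\lambda\chi+\eta^b(\Lambda\hat\rho-\chi)$. The function $\phi$ vanishes on $[\eta_3,\infty)$, and $[\phi]<\infty$ by Leibniz' rule. Thus
$$\mathcal L=K+\lambda t^{-b}H_0+t^{-b}H_1, \tag{9}$$
where
$$H_1f(t)=\mathbb E\Big[\big\{\lambda(1-\zeta(A))+\phi(|1-A|t)\big\}\,|1-A|^{-b}f(|A|t)\Big].$$
For each $a'\ge-b$, we have $\mathbb E[|A|^{a'}|1-A|^{-b}]<\infty$. By (F1), (F2) and Minkowski's inequality, $H_0$ and $H_1$ are therefore bounded for $\|\cdot\|_{a',R}$, uniformly in $R$.

Put $q=\min(\kappa/\xi_1,\ \kappa-\eta_3)$, so that $q>1$. For $t_0\ge1$ we claim
$$f=0\text{ on }(0,\kappa t_0)\quad\Longrightarrow\quad H_1f=0\text{ on }(0,qt_0). \tag{10}$$
A nonzero integrand in $H_1f(t)$ requires $|A|t\ge\kappa t_0$. It also requires either $|A|\le\xi_1$ or $|1-A|t\le\eta_3$. The first case gives $t\ge\kappa t_0/\xi_1$. The second gives $t\ge|A|t-\eta_3\ge(\kappa-\eta_3)t_0$. This proves (10).

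**Step 3: infinitely many independent solutions.** Call $f_0$ a *seed* if it is real, is supported in $[\xi_0,\xi_1]$, and has $[f_0]<\infty$. The seeds form an infinite-dimensional real vector space.

For a seed $f_0$, the residual $r_0=\mathcal Lf_0$ vanishes on $(0,1)$. Indeed, suppose $t<1$ and $|A|t\in[\xi_0,\xi_1]$. Then $|A|>\max(1,\epsilon)$, so $A>1$, and
$$\eta_1\le At-t=At\,(1-1/A)\le\xi_1\epsilon/\kappa=\eta_2 .$$
So the integrand vanishes by (7). Also $\|r_0\|_{a,2}<\infty$ by (9).

Define recursively
$$f_{n+1}=-Gr_n,\qquad r_{n+1}=t^{-b}H_1f_{n+1},\qquad R_n=1+\frac1{n+1}.$$
By (6), (10) and induction, $r_n$ vanishes on $(0,q^n)$ and $f_{n+1}$ vanishes on $(0,\kappa q^n)$. Moreover, (6) and (F2) give
$$\begin{aligned}\|f_{n+1}\|_{a,R_{n+1}}&\le C(n+1)^{4k}\,\|r_n\|_{a,R_n},\\ \|r_{n+1}\|_{a,R_{n+1}}&\le Cq^{-nb}\,\|f_{n+1}\|_{a,R_{n+1}},\end{aligned}$$
with $C$ independent of $n$. Since $(n+1)^{4k}q^{-nb}\to0$, the ratio test shows that $f=\sum_{n\ge0}f_n$ satisfies $\|f\|_{a,1}<\infty$.

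By (6) and (9), $\mathcal L(f_0+\dots+f_n)=r_n$. The series for $f$ is locally finite, and $\mathcal Lf(t)$ depends only on the values of $f$ on $(0,\kappa t]$. Hence $\mathcal Lf=0$.

The map $f_0\mapsto f$ is linear. It is injective because $f=f_0$ on $(0,\kappa)$. All the operators used preserve real functions, so $f$ is real.

**Step 4: finitely many conditions force decay.** Suppose that $a'\in a+b\mathbb Z$ and $a'>-b$, and that $f\in\mathcal G_{a'}$ for all seeds in a subspace of finite codimension. Step 3 gives this for $a'=a$. We show that $f\in\mathcal G_{a'-b}$ on a further subspace of finite codimension.

The function $g=t^{-b}(\lambda H_0+H_1)f$ belongs to $\mathcal G_{a'-b}$ and vanishes on $(0,1/\kappa)$. By (F4), $s^l\kappa^{-s}\tilde g(s)$ lies in $H^2$ of the half-plane $\operatorname{Re}s>a'-b$ for every $l$. Since $Kf=-g$,
$$M(s)\tilde f(s)=-\tilde g(s)\qquad(\operatorname{Re}s>a').$$
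Require $\tilde g$ to vanish at each zero of $M$ in $\operatorname{Re}s>a'-b$, to at least the same order. By Lemma A.1, these are finitely many linear conditions on the seed.

Under these conditions, $-\tilde g/M$ continues $\tilde f$ holomorphically to the larger half-plane. There is no zero of $M$ on its boundary. So, outside a compact subset of the open half-plane,
$$|\tilde g(s)/M(s)|\le C(1+|s|)^k\,|\kappa^{-s}\tilde g(s)| .$$
The continuation therefore lies in $H^2$. By (F4), uniqueness of the Mellin transform, and (F3), we conclude that $f\in\mathcal G_{a'-b}$.

After finitely many repetitions, we obtain a nonzero real solution $f\in\mathcal G_{a'}$ with $-2b<a'\le-b$.

**Step 5: the two populations.** The Sobolev inequality in the variable $\log t$ gives $|D^l(t^{-a'}f)|\le C^{l+1}N_l$. Since $f$ vanishes on $(0,1)$ and $a'\le-b$, Leibniz' rule gives
$$|D^lf(t)|\le C^{l+1}N_l\,t^{-b}.$$
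Let $h$ be the function given by Lemma A.2. It is nonzero, and $\int h=0$ because $f$ vanishes near $0$. By (8), we can scale $h$ so that $|h|\le\varsigma/2$. Then
$$\mu_\pm=\frac{\sigma\pm h\,dx}{\sigma(\mathbb R^d)}$$
are distinct spherically symmetric probability measures in $\mathcal P_p$, of the stated form. By (2), the Fourier transform of $T_W\mu_+-T_W\mu_-$ is a multiple of $\mathcal Lf(|\xi|)$, which is zero.

The last assertion of the theorem follows from Lemma 1. ∎

### A.4 Proof of Theorem 3

**Lower bound.** Take $\mu_\pm\in\mathcal P_p$ from Theorem 2 with $d=1$, and let $F_\pm$ be their distribution functions. Put $L=3\log m\,(\log\log m)^p$. Then $\omega_p(L)\sim3\log m$, so $\mu_\pm(|x|>L)\le Cm^{-2}$ for large $m$.

Let $\nu_\pm$ be the law obtained by clipping $\mu_\pm$ to $[-L,L]$ and dividing by $L$. With probability $1-O(1/m)$, none of the $2m$ parents is clipped. Since $T_W\mu_+=T_W\mu_-$, the laws of the synthetic samples under $\nu_+$ and $\nu_-$ are within $O(1/m)$ in total variation. On the other hand,
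$$\mathcal W_1(\nu_+,\nu_-)=\frac1L\int_{-L}^L|F_+-F_-|\,dx\ge\frac cL .$$
Le Cam's two-point bound gives $\mathcal R_m(W)\ge c/L$.

**Upper bound.** We use moment matching, as in Kong and Valiant (2017). Choose a law $\mu^*$ on $[-1,1]$ that minimizes the largest discrepancy between the first $J$ moments of $T_W\mu^*$ and the empirical moments. Apply (3) to $\mu^*$ and $\mu$, and put $\Delta=\max_{k\le J}|\Delta_k|$. The observations are bounded, so $\mathbb E[\Delta]\le C^Jm^{-1/2}$.

By (3), (4) and $|\sigma_j|\le1$,
$$\frac{|h_k|}{k!}\le2\bar V\Delta+2\bar V\sum_{j<k}\frac{|h_j|}{j!},\qquad\text{so}\qquad |h_k|\le k!\,(1+2\bar V)^k\Delta\quad(k\le J).$$
By Jackson's theorem, every 1-Lipschitz function on $[-1,1]$ that vanishes at $0$ is uniformly within $C/J$ of a polynomial of degree $J$. This polynomial is bounded by $C$ on $[-1,1]$, so its coefficients are at most $C^J$. Kantorovich duality gives
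$$\mathbb E[\mathcal W_1(\mu^*,\mu)]\le C/J+C^JJ!\,m^{-1/2}.$$
For $J=\lfloor\log m/(4\log\log m)\rfloor$, the second term is at most $m^{-1/4+o(1)}$. ∎

### A.5 Proof of Theorem 4

**Part 1.** The function $e^{3x/2}\pi_\gamma(x)$ is even. Therefore
$$\mathbb E[W^2-W]=\int2\sinh(x/2)\,e^{3x/2}\pi_\gamma(x)\,dx=0 .$$
The claim about the support is immediate. Since $W>1/2$, we have
$$u(W,0.5)=\mathbb E[1-W]=\mathbb E[(1-W)^2]\le(e^\gamma-1)^2.$$

**Positivity of the symbols.** Put $M^+(s)=\mathbb E|A|^s$ and $M^-(s)=\mathbb E[\operatorname{sgn}(A)|A|^s]$. We claim that, for small $\gamma$,
$$\operatorname{Re}M^\pm(1/3+i\tau)\ge c\,(1+|\tau|)^{-1/3}\qquad(\tau\in\mathbb R). \tag{11}$$
The constants in the proof of this claim do not depend on $\gamma$. With $s=1/3+i\tau$,
$$2M^\pm(s)=\mathbb E[W^s]+\mathbb E\big[|1-W|^s;\,W<1\big]\pm\mathbb E\big[|1-W|^s;\,W>1\big].$$
The even part of $e^{x/3}\pi_\gamma(x)$ is $\psi(x/\gamma)/(2Z_\gamma)$, and $Z_\gamma\asymp\gamma$. Hence
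$$\operatorname{Re}\mathbb E[W^s]=\frac{\gamma}{2Z_\gamma}\,\hat\psi(\gamma\tau).$$
The function $\psi$ is convex on $(0,\infty)$. As in Pólya's criterion, it is the mixture of the triangles $(y-|x|)_+$ against the positive measure $\psi''(dy)$. Thus
$$\hat\psi(v)\ge\frac{20}9\int_0^1\frac{1-\cos vy}{v^2}\,y^{-8/3}\,dy\ge c\,(1+|v|)^{-1/3}.$$
So the real part of the first term is at least $c(1+|\tau|)^{-1/3}$.

For the other two terms, use $|(e^{-x}\pi_\gamma)'|\le C\gamma^{-1/3}|x|^{-5/3}$ on $0<|x|<\gamma$. Integrating by parts once, with no boundary terms, bounds each of them by
$$\frac1{|s+1|}\int_{-\gamma}^\gamma|e^x-1|^{4/3}\,\big|(e^{-x}\pi_\gamma)'\big|\,dx\le\frac{C\gamma^{1/3}}{1+|\tau|}.$$
This proves (11) for $\gamma\le\gamma_0$.

**Part 2.** By projection, we may take $d=1$. Let $\mu,\nu$ have finite means, and put
$$\sigma=\frac{\mu+\nu}2,\qquad\varphi=\hat\mu-\hat\nu,\qquad\Phi=\widehat{T_W\mu}-\widehat{T_W\nu},\qquad\varphi_y(t)=e^{-ity}\varphi(t).$$
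By (2),
$$\overline{\varphi(t)}\,\Phi(t)=2\int\overline{\varphi_y(t)}\;\mathbb E[\varphi_y(At)]\,\sigma(dy).$$
Since $|\varphi(t)|\le C\min(1,|t|)$, the function $v_y(x)=e^{-x/3}\varphi_y(e^x)$ lies in $L^2(\mathbb R)$. Its norm does not depend on $y$, which justifies Fubini's theorem below.

The real part of $\varphi_y$ is even and its imaginary part is odd. On the real and imaginary parts of $v_y$, averaging over $A$ therefore acts by the Fourier multipliers $M^+$ and $M^-$ on the line $\operatorname{Re}s=1/3$. Write $\mathsf H^r$ for the Sobolev space of order $r$ on $\mathbb R$. Plancherel's theorem and (11) give
$$\operatorname{Re}\int_0^\infty\overline\varphi\,\Phi\,t^{-5/3}dt\ \ge\ c\int\|v_y\|_{\mathsf H^{-1/6}}^2\,\sigma(dy). \tag{12}$$
If $\Phi=0$, then $v_y=0$ for some $y$, and so $\mu=\nu$.

**Part 3.** Now let $\mu,\nu$ be laws on $[-1,1]$, and let $F$ be the difference of their distribution functions. For $|y|\le1$, the function $g(t)=\varphi_y(t)/t$ is $-i$ times the Fourier transform of $F(\cdot+y)$, which is supported in $[-2,2]$. Hence
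$$E^2:=\int_0^\infty|g|^2dt=\pi\|F\|_2^2,\qquad\int_0^\infty|g'|^2dt\le4E^2,\qquad|g|+|g'|\le CE .$$
Put $z(x)=e^{x/3}g(e^x)$, so that $\int v_y\bar z\,dx=E^2$.

Using a smooth partition of unity, write $z=\sum_{j\ge0}z_j$. Here $z_0$ is supported in $x\le1$, and $z_j$ is supported in $|x-j|\le1$ for $j\ge1$. The pointwise bound on $g$ and $g'$ gives $\|z_0\|_{\mathsf H^1}\le CE$.

For $j\ge1$, let $E_j^2$ be the integral of $|g|^2+|g'|^2$ over $[e^{j-1},e^{j+1}]$. Then
$$\|z_j\|_{L^2}^2\le Ce^{-j/3}E_j^2,\qquad\|z_j\|_{\mathsf H^1}^2\le Ce^{5j/3}E_j^2 .$$
Interpolating with exponents $5/6$ and $1/6$ gives $\|z_j\|_{\mathsf H^{1/6}}^2\le CE_j^2$. The partition has bounded overlap, so $\|z\|_{\mathsf H^{1/6}}\le CE$. By duality, $\|v_y\|_{\mathsf H^{-1/6}}\ge cE$.

Put $\|\Phi\|_*^2=\int_0^\infty|\Phi|^2t^{-4/3}dt$. By (12) and the Cauchy–Schwarz inequality, $E^2\le CE\,\|\Phi\|_*$. Therefore
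$$\mathcal W_1(\mu,\nu)=\|F\|_1\le C\,\big\|\widehat{T_W\mu}-\widehat{T_W\nu}\big\|_* . \tag{13}$$

Let $\Phi_m$ be the empirical characteristic function of the synthetic sample. The observations are bounded, so
$$\mathbb E\big\|\Phi_m-\widehat{T_W\mu}\big\|_*^2\le\frac Cm\int_0^\infty\min(1,t^2)\,t^{-4/3}dt\le\frac Cm .$$
Let $\mu^*$ minimize $\|\Phi_m-\widehat{T_W\nu}\|_*$ over laws $\nu$ on $[-1,1]$. The minimum exists by weak compactness and dominated convergence. The triangle inequality and (13) give $\mathbb E[\mathcal W_1(\mu^*,\mu)]\le Cm^{-1/2}$.

For the lower bound, take the Bernoulli laws with parameters $1/2$ and $1/2+c/\sqrt m$. They are at distance $c/\sqrt m$. For small $c$, even the laws of the $2m$ parents are within $1/2$ in total variation. Le Cam's bound gives $\mathcal R_m(W)\ge cm^{-1/2}$. ∎
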